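# Three Independent Volume Samples Suffice for Column-Based Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-combine methods build a column-based approximation by pooling sets of $k$ columns that were chosen separately. We ask how much is lost because these choices are not coordinated. One volume sample of $k$ columns can have squared error $k+1$ times that of the best rank-$k$ approximation. We prove that the union of three independent samples has an expected error ratio bounded by an absolute constant, and that the union of $t$ samples has ratio $1+O(1/t)$. This is the optimal order for $tk$ columns. For determinantal samples from the leading singular subspace, the leading constant is optimal too. The rate $1+O(1/t)$ persists when each sample is drawn from a random block of the matrix and every column is sent to four blocks. No coherence assumption is needed. As a further consequence, three independent random spanning trees of any weighted graph have linear total resistance stretch.

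## 1 Introduction

A column-based approximation describes a data matrix through a few of its own columns. Unlike singular vectors, these columns keep the sparsity and the meaning of the data. We measure their quality by the *error ratio*: the squared Frobenius error of the best rank-$k$ matrix in their span, divided by that of the truncated SVD. For a single decision maker, the worst-case ratio is well understood. It is $k+1$ for $k$ columns [Deshpande *et al.*, 2006], and about $1+k/r$ for $r\gg k$ columns [Boutsidis *et al.*, 2011; Guruswami and Sinop, 2012].

Pi *et al.* [2013] proposed to split the matrix into $t$ blocks, take $k$ columns from each block, and select from the resulting pool. For a matrix with $n$ columns, their bound on the ratio is of order $kn/t$. In their experiments, however, the method was about as accurate as direct selection. This raises a basic question: *is a pool of $t$ separately chosen sets of $k$ columns as good as $tk$ columns chosen jointly?*

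The question is not easy even if every selector sees the whole matrix. A set of exactly $k$ columns has no redundancy, and can amplify the noise by a factor of $k$. Averaging $t$ such reconstructions gives $1+k/t$, while matrix concentration requires $t$ to be at least of order $\log k$.

We show that the answer is yes, with no dependence on $k$.

- The union of three independent volume samples has expected ratio $O(1)$, and the union of $t\ge3$ has expected ratio $1+O(1/t)$ (Theorem 3).
- For determinantal samples from the leading singular subspace, the ratio is at most $33$ for $t=3$, and $1+(1+o(1))/t$ for large $t$ (Theorem 2). No choice of $tk$ columns beats $1+1/t$ in the worst case.
- The rate $1+O(1/t)$ holds for every matrix when each sample comes from a random block. It suffices to take $k$ columns per block from four partitions, or $2k$ columns per block from one partition (Theorems 4 and 5).

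The main tool is a theorem about arbitrary determinantal processes (Theorem 1). One sample can shrink a squared residual by a factor $\delta$ at the price of amplifying the noise by $1/\delta$. We visit three samples cyclically, with $\delta=\frac12,\frac14,\frac18,\dots$ Each amplification is then offset by the two preceding reductions, which are independent of it. All earlier steps are contractions, so their dependence on the reused samples does no harm.

Section 2 collects the facts we use. Section 3 describes the procedure and earlier work. Section 4 contains the theorems and proofs. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

Let $M\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $1\le k<n$. Write
$$A=M^\top M=\sum_{j=1}^n\lambda_jv_jv_j^\top,$$
with $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal $v_j$. The best rank-$k$ approximation is $M_k=M\sum_{j\le k}v_jv_j^\top$, and its error is $T=\|M-M_k\|_F^2=\sum_{j>k}\lambda_j$. The leverage scores are $\ell_i=\sum_{j\le k}v_j(i)^2$. We denote the $i$-th coordinate vector by $\mathbf 1_i$.

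A matrix $X$ is *supported on* $U\subseteq[n]$ if its rows outside $U$ vanish. In that case $X^\top f$ depends only on the entries of $f$ in $U$. A random set *contains a sample* from a given law if, using independent auxiliary randomness, one can choose a subset of it with that law.

### 2.1 Column-Based Matrix Factorization (CX)

For $U\subseteq[n]$, let $C=M_U$ be the corresponding column submatrix and let $Q_U=I-CC^+$. Let $\Pi_{C,k}(M)$ be the best approximation of $M$ of rank at most $k$ within the column space of $C$. Define the *excess*
$$\operatorname{ex}(U)=\|Q_UM_k\|_F^2=\sum_{j\le k}\|Q_UMv_j\|^2.$$
The row spaces of $M_k$ and $M-M_k$ are orthogonal. Comparing with $CC^+M_k$ therefore gives
$$\|Q_UM\|_F^2\le\|M-\Pi_{C,k}(M)\|_F^2\le T+\operatorname{ex}(U).\tag{1}$$

### 2.2 Determinantal Samples

For a symmetric matrix $0\preceq K\preceq I$, we write $S\sim\mathrm{DPP}(K)$ if $\Pr(F\subseteq S)=\det K_{FF}$ for all $F\subseteq[n]$. If $K$ is an orthogonal projector of rank $k$, then $|S|=k$. We use three standard facts [Lyons, 2003; Hough *et al.*, 2006; Kulesza and Taskar, 2012].

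**(D1)** Let $K=\sum_j\kappa_jv_jv_j^\top$. Put each $j$ in a set $J$ independently with probability $\kappa_j$, and draw $S\sim\mathrm{DPP}(\sum_{j\in J}v_jv_j^\top)$. Then $S\sim\mathrm{DPP}(K)$.

**(D2)** If $0\preceq K'\preceq K$ and the two matrices commute, then a sample from $\mathrm{DPP}(K)$ contains a sample from $\mathrm{DPP}(K')$.

**(D3)** If $K\prec I$ and $L=(I-K)^{-1}-I$, then $\Pr(S=F)=\det L_{FF}/\det(I+L)$.

### 2.3 Volume Sampling

An *$r$-volume sample* of $M$ is a set $S$ of $\min\{r,\operatorname{rank}M\}$ columns, drawn with probability proportional to $\det A_{SS}$. In this subsection we assume $A\succ0$ and $r\le n$.

**(V1)** Draw an $r$-set $J$ with probability proportional to $\prod_{j\in J}\lambda_j$, and then draw $S\sim\mathrm{DPP}(\sum_{j\in J}v_jv_j^\top)$. The result is an $r$-volume sample [Kulesza and Taskar, 2012]. In particular, if $p_j=\Pr(j\in J)$, then
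$$\pi_i:=\Pr(i\in S)=\sum_jp_jv_j(i)^2.$$

**(V2)** The homogeneous polynomial $g(z)=\sum_{|F|=r}\det A_{FF}\prod_{i\in F}z_i$ is real stable. Hence the indicators of $S$ are negatively associated, and remain so after conditioning on some of them [Borcea *et al.*, 2009; Anari *et al.*, 2016]. Stability also implies that $\log g$ is concave on the positive orthant [Gårding, 1959].

Let $e_r(\lambda)$ be the $r$-th elementary symmetric polynomial, and set $\rho_r(\lambda)=e_r(\lambda)/e_{r-1}(\lambda)$. By Newton's inequalities, $\rho_r$ is nonincreasing in $r$. Let $\lambda^{-j}$ be $\lambda$ with its $j$-th entry removed. The identity $e_r(\lambda)=e_r(\lambda^{-j})+\lambda_je_{r-1}(\lambda^{-j})$ then gives $\rho_{r+1}(\lambda)\le\rho_r(\lambda^{-j})\le\rho_r(\lambda)$. Since
$$p_j=\frac{\lambda_je_{r-1}(\lambda^{-j})}{e_r(\lambda)}=\frac{\lambda_j}{\lambda_j+\rho_r(\lambda^{-j})},$$
we obtain
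$$\frac{\lambda_j}{\lambda_j+\rho_r(\lambda)}\le p_j\le\min\Big\{\frac{\lambda_j}{\lambda_j+\rho_{r+1}(\lambda)},\ \frac{\lambda_j}{\rho_r(\lambda)}\Big\}.\tag{2}$$
For $0\le q<r$ we have $\sum_{j>q}p_j\ge r-q$. With (2), this gives the inequality of Guruswami and Sinop [2012],
$$\rho_r(\lambda)\le\frac1{r-q}\sum_{j>q}\lambda_j.\tag{3}$$

Finally, we recall the known formula
$$\mathbb E\|Q_SMf\|^2=\sum_j\lambda_j(1-p_j)(v_j^\top f)^2\qquad(f\in\mathbb R^n).\tag{4}$$
To verify it, let $x=Mf$. Then $\det A_{SS}\cdot\|Q_Sx\|^2$ is the Gram determinant of $[M_S,x]$. Its sum over $S$ is the increase in the sum of principal minors of order $r+1$ when $xx^\top$ is added to $MM^\top$. In an eigenbasis of $MM^\top$, this increase is $\sum_je_r(\lambda^{-j})\lambda_j(v_j^\top f)^2$. Dividing by $e_r(\lambda)$ gives (4).

## 3 Methodology

We first state the procedure, then its cost, and then its relation to earlier work.

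### 3.1 Framework

The parameters are the number $t$ of blocks and the local sample size $r\ge k$. One *run* has three stages.

**Divide.** Assign each column to one of $t$ blocks, independently and uniformly.

**Selection.** In every block, independently draw an $r$-volume sample of that block's columns.

**Ensemble.** Output the union of the samples.

If several runs are made, we output the union of their results. The blocks exchange no information. Our bounds allow $t=O(1/\varepsilon)$, in which case the pool has $O(k/\varepsilon)$ columns and needs no second selection.

### 3.2 Running Time Analysis

By (V1), a block with $l\approx n/t$ columns is processed with one SVD and one determinantal sample. This takes $O(ml\min\{m,l\}+lr^2)$ operations. All blocks of all runs can be processed at the same time. The infinite iteration in Section 4.1 is only a proof device, since the final approximation is computed by projecting onto the chosen columns.

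### 3.3 Related Work

The column count $O(k/\varepsilon)$ is known for coordinated selection. It is achieved by barrier methods with adaptive sampling [Boutsidis *et al.*, 2011] and by one large volume sample [Guruswami and Sinop, 2012]. Sequential barrier methods give the analogous count for least squares [Chen and Price, 2019; Chkifa and Dolbeault, 2024]. Our contribution is that independent samples of minimal size attain it.

Belhadji *et al.* [2020] and Cortinovis and Kressner [2024] select columns with a single determinantal sample from a projector; see Epperly *et al.* [2026] for a survey. The closest results on combining samples come from regression. Dereziński and Warmuth [2017] average $t$ unbiased estimators and obtain the factor $1+k/t$. Dereziński *et al.* [2018] combine volume sampling with leverage scores and use $O(k\log k+k/\varepsilon)$ points. Nouy and Michel [2023] propose independent repetitions of a determinantal sample, and observe that far fewer points are needed than bounds of order $k\log k$ suggest. To our knowledge, no bound independent of $k$ was known for a bounded number of repetitions.

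Among distributed methods, Mackey *et al.* [2011] use random blocks under an incoherence assumption. Altschuler *et al.* [2016] analyze greedy selection on random blocks, with guarantees that depend on a condition number. The sketches of Cohen *et al.* [2015] use $O(k/\varepsilon^2)$ columns for each block, and Boutsidis *et al.* [2016] use several rounds of communication.

Unions of random spanning trees were studied by Goyal *et al.* [2009]. For spectral sparsification of graphs on $N$ vertices, $\Theta(\log N)$ trees are necessary and sufficient [Kyng and Song, 2018; Kaufman *et al.*, 2022].

Two ingredients of our proofs are borrowed. The expected-inverse identity in Lemma 1 appears in Mutný *et al.* [2020]. Correcting a coarse approximation by an importance-weighted sample is the idea behind adaptive sampling [Deshpande *et al.*, 2006] and multilevel approximation [Krieg, 2019]. The new step is the cyclic reuse of three samples.

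## 4 Theoretical Analysis

We first treat determinantal samples. We then pass to volume samples of the whole matrix, and finally to samples from blocks.

### 4.1 Main Results

The following lemma describes what one sample can do.

**Lemma 1.** *Let $S\sim\mathrm{DPP}(K)$, $0<\delta<1$ and $\beta=1/\delta-1$. Let $H$ be the spectral projector of $I-K$ for the interval $[0,\delta]$. Using auxiliary randomness, one can construct a matrix $X=XH$ supported on $S$ with the following properties.*

*(a) The matrix $R=H-HX$ is symmetric, $0\preceq R\preceq I$, and $\mathbb ER^2\preceq\delta I$.*

*(b) If $(I-K)f=\theta f$ with $\theta>\delta$, then $\mathbb E\|X^\top f\|^2\le\beta\theta^2\|f\|^2$.*

*Proof.* Obtain $\Theta$ from $I-K$ by raising all eigenvalues below $\delta$ to $\delta$. Put $L=\Theta^{-1}-I$, so that $L\succeq\beta H$ and $LH=\beta H$. By (D2), $S$ contains a sample $S'\sim\mathrm{DPP}(I-\Theta)$. Let $Z$ be $(L_{S'S'})^{-1}$ padded with zeros to size $n\times n$; the inverse exists by (D3). Then $ZLZ=Z$. Define $X=ZLH$.

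Differentiating $\sum_F\det L_{FF}=\det(I+L)$ with respect to the entries of $L$ gives
$$\sum_F\operatorname{adj}(L_{FF})=\operatorname{adj}(I+L),$$
where the adjugates on the left are padded with zeros. If $L_{FF}$ is singular, its padded adjugate is positive semidefinite and has range in $\ker L$. Hence (D3) yields
$$\mathbb EZ\preceq\Theta,\qquad\mathbb E[ZL]=\Theta L=I-\Theta.$$

The matrix $L^{1/2}ZL^{1/2}$ is an orthogonal projector, and $R=H(I-L^{1/2}ZL^{1/2})H$. Thus $0\preceq R\preceq I$ and $\mathbb ER^2\preceq\mathbb ER=\delta H$. This proves (a).

For (b), take $\|f\|=1$. Since $HLf=0$, we have $X^\top f=HL(Zf-\theta f)$. Also $\|HLx\|^2\le\beta x^\top Lx$ for every $x$. Therefore
$$\begin{aligned}\mathbb E\|X^\top f\|^2&\le\beta\,\mathbb E\big[f^\top Zf-2\theta f^\top ZLf+\theta^2f^\top Lf\big]\\&\le\beta\big[\theta-2\theta(1-\theta)+\theta(1-\theta)\big]=\beta\theta^2.\qquad\square\end{aligned}$$

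If $K$ is diagonal, three independent samples all miss coordinate $i$ with probability $(1-K_{ii})^3$. Our main theorem shows that the eigenvectors of any kernel can be recovered at the same rate, up to a constant.

**Theorem 1.** *Let $U$ be the union of three independent samples from $\mathrm{DPP}(K)$. There is a random matrix $X$ supported on $U$ such that, whenever $(I-K)f=\theta f$,*
$$\mathbb E\|f-X^\top f\|^2\le312\,\theta^3\|f\|^2.$$
*If $K$ is a projector, then moreover $X=XK$, $KX=K$, and*
$$\mathbb E\|X^\top f-Kf\|^2\le32\,\|f-Kf\|^2\qquad\text{for every }f\in\mathbb R^n.$$

*Proof.* Call the samples $S_0,S_1,S_2$. For each $s\ge1$, apply Lemma 1 to $S_{s\bmod3}$ with $\delta_s=2^{-s}$ and fresh auxiliary randomness. Denote the resulting matrices by $H_s,X_s,R_s$. For $s\le0$, put $H_s=R_s=I$ and $\delta_s=1$. The objects belonging to any three consecutive indices are independent.

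Let $W_0=G_0=I$, and define
$$W_s=(I-X_s)\cdots(I-X_1),\qquad G_s=R_s\cdots R_1.$$
The projectors $H_s$ decrease, so $X_s=X_sH_{s-1}$ and $H_s(I-X_s)=R_s=R_sH_{s-1}$. By induction,
$$H_sW_s=G_s,\qquad W_{s-1}-W_s=X_sG_{s-1}.\tag{5}$$
In particular, $I-W_s$ is supported on $U$.

Let $f$ be a unit vector with $(I-K)f=\theta f$. Every $R_s$ is a symmetric contraction, for every outcome. We may therefore discard all but three consecutive factors, and apply Lemma 1 to those factors one at a time. This gives
$$\mathbb E\|G_s^\top f\|^2\le\mathbb E\|R_{s-2}R_{s-1}R_sf\|^2\le\delta_{s-2}\delta_{s-1}\delta_s\le2^{3-3s}.\tag{6}$$
Likewise, if $\theta>\delta_s$, then
$$\begin{aligned}\mathbb E\|G_{s-1}^\top X_s^\top f\|^2&\le\mathbb E\|R_{s-2}R_{s-1}X_s^\top f\|^2\\&\le\delta_{s-2}\delta_{s-1}(2^s-1)\theta^2\le2^{3-s}\theta^2.\end{aligned}\tag{7}$$

If $\theta=0$, then $W_s^\top f=G_s^\top f$, which tends to zero in $L^2$ by (6). Otherwise choose $u\ge0$ with $2^{-u-1}<\theta\le2^{-u}$. Then $H_uf=f$, and for $s\ge u$ equation (5) gives
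$$W_s^\top f=G_u^\top f-\sum_{q=u+1}^sG_{q-1}^\top X_q^\top f.$$
By (7), this converges in $L^2$. By (6), (7) and the triangle inequality, the $L^2$ norm of the limit is at most
$$2^{(3-3u)/2}+\theta\sum_{q>u}2^{(3-q)/2}\le\big(8+2^{3/2}(2+\sqrt2)\big)\theta^{3/2}<\sqrt{312}\;\theta^{3/2}.$$
Thus $W_s$ converges in $L^2$ to a matrix $W$, and $X=I-W$ satisfies the first claim.

Now let $K$ be a projector. Then $H_s=K$ for all $s\ge1$, so $X=\sum_sX_sG_{s-1}$ satisfies $X=XK$. The case $\theta=0$ gives $KX=K$ almost surely. Hence $X^\top f-Kf=X^\top(f-Kf)$, and it remains to treat unit vectors with $\theta=1$. For these, the middle bound in (7) gives
$$\big(\mathbb E\|X^\top f\|^2\big)^{1/2}\le1+\sqrt{3/2}+\sum_{s\ge3}2^{(3-s)/2}<\sqrt{32}.\qquad\square$$

Further samples drive the constant to its optimal value.

**Theorem 2.** *Let $K$ be a projector of rank $k$, and let $U$ be the union of $t$ independent samples from $\mathrm{DPP}(K)$. There is a random matrix $X=XK$ supported on $U$ such that*
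$$\mathbb E\|f-X^\top f\|^2\le(1+\gamma_t)\|f-Kf\|^2\qquad\text{for every }f.$$
*Here $\gamma_2\le(1+\sqrt2\lceil\log_2k\rceil)^2$, $\gamma_3\le32$, and $\gamma_t\le33/(t-3)$ for $t\ge4$. As $t\to\infty$, we have $\gamma_t\le(1+O(t^{-1/2}))/t$, uniformly in $K$.*

*In particular, if $K=\sum_{j\le k}v_jv_j^\top$ and $C=M_U$, then $\mathbb E\|M-\Pi_{C,k}(M)\|_F^2\le(1+\gamma_t)T$.*

*Proof.* The case $t=3$ follows from Theorem 1 and Pythagoras' theorem.

Next, consider $s$ further samples. For each $i$ with $K_{ii}>0$, let $w_i$ be the number of these samples that contain $i$, divided by $sK_{ii}$. The other coordinates have $K\mathbf 1_i=0$, and we set $w_i=0$ there. The indicator vector of one sample has covariance $\operatorname{diag}(K)-K\circ K\preceq\operatorname{diag}(K)$. Hence, for every $h\in\mathbb R^n$,
$$\mathbb E\|K(\operatorname{diag}w-I)h\|^2\le\frac1s\sum_{i:K_{ii}>0}\frac{h_i^2\|K\mathbf 1_i\|^2}{K_{ii}}\le\frac{\|h\|^2}s.\tag{8}$$
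Let $\tilde f$ be the estimate from the first $t$ samples, and put
$$\hat f=\tilde f+K\operatorname{diag}(w)(f-\tilde f).$$
This estimate is linear in the sampled entries of $f$ and lies in the range of $K$. It satisfies $\hat f-Kf=K(\operatorname{diag}w-I)(f-\tilde f)$. By (8), we may take $\gamma_{t+s}\le(1+\gamma_t)/s$.

Starting from $\gamma_3$, one step gives $33/(t-3)$. Two steps, of which the first adds $\lceil\sqrt t\rceil$ samples, give the asymptotic bound.

For $t=2$, run the iteration of Theorem 1 for $d=\lceil\log_2k\rceil$ steps, alternating between the two samples. For a unit vector $f\in\ker K$, step $s$ contributes at most $\sqrt{\delta_{s-1}(2^s-1)}\le\sqrt2$ in $L^2$. At step $d+1$, use the whole sample $S$ whose turn it is, with $X_{d+1}=K_{SS}^{-1}K$, the inverse being padded with zeros. This matrix satisfies $KX_{d+1}=K$ and $\mathbb E\|X_{d+1}^\top f\|^2\le k$ [Dereziński and Warmuth, 2017]. It makes the estimate exact on the range of $K$, and contributes at most $\sqrt{k\delta_d}\le1$.

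The last assertion follows by applying the estimate to each row of $M$. Indeed, $MX$ has rank at most $k$ and lies in the column space of $C$. $\square$

We now apply this to graphs. Consider a connected graph with $N$ vertices, positive edge weights and Laplacian $\mathcal L$. Draw $t$ independent spanning trees, each with probability proportional to the product of its edge weights. Give each drawn edge the reciprocal of its effective resistance in the graph as its new weight. Let $\widetilde{\mathcal L}$ be the average of the $t$ tree Laplacians, so that $\mathbb E\widetilde{\mathcal L}=\mathcal L$.

**Corollary 1.** *For $t=3$ we have $\mathbb E\operatorname{tr}(\widetilde{\mathcal L}^+\mathcal L)\le99(N-1)$. For $t\ge6$,*
$$\mathbb E\operatorname{tr}(\widetilde{\mathcal L}^+\mathcal L)\le\Big(1+\frac{66}{\lfloor t/6\rfloor}\Big)(N-1).$$

*Proof.* Let $V$ have orthonormal rows that span the row space of the incidence matrix, with each column scaled by the square root of its edge weight. A random tree has law $\mathrm{DPP}(K)$ with $K=V^\top V$ [Burton and Pemantle, 1993]. With $w$ as in (8), the quantity to be bounded is $\operatorname{tr}\Sigma^{-1}$, where $\Sigma=V\operatorname{diag}(w)V^\top$.

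Let $t=3$ and take $X$ from Theorem 1. Then $XV^\top$ is a right inverse of $V$ supported on $U$. The minimum-norm property of weighted least squares gives
$$\operatorname{tr}\Sigma^{-1}\le\sum_{i\in U}\frac{\|X^\top\mathbf 1_i\|^2}{w_i}\le3\sum_iK_{ii}\|X^\top\mathbf 1_i\|^2.$$
By Theorem 1,
$$\mathbb E\|X^\top\mathbf 1_i\|^2\le\big(\sqrt{K_{ii}}+\sqrt{32(1-K_{ii})}\big)^2\le33.$$
The first claim follows because $\operatorname{tr}K=N-1$.

For $t\ge6$, split the trees into groups of sizes $t_1=\lfloor t/2\rfloor$ and $t_2=t-t_1$, with averages $\Sigma_1$ and $\Sigma_2$. Each group contains $q=\lfloor t/6\rfloor$ disjoint triples. By convexity of the trace of the inverse, $\mathbb E\operatorname{tr}(t_b\Sigma_b)^{-1}\le33(N-1)/q$ for $b=1,2$. By (8), $\mathbb E(I-\Sigma_b)^2\preceq I/t_b$.

Convexity of $Z\mapsto\operatorname{tr}(Z\Sigma^{-1}Z)$ and the inequalities $t\Sigma\succeq t_b\Sigma_b$ give
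$$\begin{aligned}\operatorname{tr}\big[(I-\Sigma)^2\Sigma^{-1}\big]\le{}&t_1\operatorname{tr}\big[(I-\Sigma_1)^2(t_2\Sigma_2)^{-1}\big]\\&+t_2\operatorname{tr}\big[(I-\Sigma_2)^2(t_1\Sigma_1)^{-1}\big].\end{aligned}$$
By independence, the right side has expectation at most $66(N-1)/q$. The left side has expectation $\mathbb E\operatorname{tr}\Sigma^{-1}-(N-1)$. $\square$

### 4.2 Theoretical Analysis for CX

**Reduction to full rank.** To prove Theorems 3–5, it suffices to consider $A\succ0$. Append the rows $\sqrt\eta\,I_n$ to $M$. This preserves the $v_j$, changes $T$ to $T+(n-k)\eta$, and cannot decrease $\operatorname{ex}(U)$ for any $U$. Now use
$$\det(A_{FF}+\eta I)=\sum_{F'\subseteq F}\eta^{|F|-|F'|}\det A_{F'F'}.$$
As $\eta\to0$, a volume sample of any perturbed block converges in law to a volume sample of the original block, possibly padded with columns already in its span. There are finitely many sets $U$, so the bounds pass to the limit. We assume $A\succ0$ in the remaining lemmas and proofs.

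**Lemma 2.** *There are numbers $\theta_j\in[0,1]$ with $\sum_j\lambda_j\theta_j^3\le9T$ such that a $k$-volume sample contains a sample from $\mathrm{DPP}\big(\sum_j(1-\theta_j)v_jv_j^\top\big)$.*

*Proof.* Set $\theta_j=1$ for $j>k$. For $j\le k$, put
$$s=k-j+1,\qquad\omega_j=\rho_s(\lambda_{j+1},\dots,\lambda_n),\qquad\theta_j=\frac{\omega_j}{\lambda_j+\omega_j}.$$
Reveal the set $J$ of (V1) in increasing order. When we reach $j\le k$, some number $s'\ge s$ of elements remain to be chosen. The conditional probability of choosing $j$ is
$$\frac{\lambda_j}{\lambda_j+\rho_{s'}(\lambda_{j+1},\dots,\lambda_n)}\ge1-\theta_j.$$
So $J$ contains a set with independent indicators of means $1-\theta_j$. The containment in the lemma follows from (V1), (D2) and (D1).

To bound the sum, apply (2) to $(\lambda_{j+1},\dots,\lambda_n)$ with sample size $s-1$. The inclusion probabilities add up to $s-1$. Each of the first $s-1$ is at most $1-\theta_j$, and the others total at most $T/\omega_j$. Hence $(s-1)\theta_j\omega_j\le T$. By (3), also $\omega_j\le T$. Since $\lambda_j\theta_j\le\omega_j$, we obtain
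$$\lambda_j\theta_j^2\le\theta_j\omega_j\le2T/s.$$

The numbers $\mu_s=\lambda_{k-s+1}$ are nondecreasing in $s$. Let $q$ be the largest $s\le k$ with $s\mu_s\le2T$, or zero if there is none. The indices with $s\le q$ contribute at most $2T$ to $\sum_j\lambda_j\theta_j^3$. For $s>q$ we have $\mu_s>2T/(q+1)$, and therefore
$$\lambda_j\theta_j^3=(\lambda_j\theta_j^2)^{3/2}\mu_s^{-1/2}\le2T\sqrt{q+1}\,s^{-3/2}.$$
These terms add up to at most $6T$. The indices $j>k$ contribute $T$. $\square$

From now on, $p_j$ and $\pi_i$ refer to a $k$-volume sample of the whole matrix. The next lemma shows that the fixed probabilities $\pi_i$ can take the place of adaptive sampling.

**Lemma 3.** *Let $w$ be a random vector that vanishes outside a random set $U_0$, and suppose*
$$\mathbb E(w-\mathbf 1)(w-\mathbf 1)^\top\preceq\alpha\operatorname{diag}(1/\pi_i).$$
*Let $U_1$ be independent of $(w,U_0)$ and contain a $k$-volume sample. Then*
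$$\mathbb E\operatorname{ex}(U_0\cup U_1)\le\alpha\big(\mathbb E\|Q_{U_1}M\|_F^2+T\big).$$

*Proof.* The vector $M\operatorname{diag}(w)v_j$ lies in the span of $M_{U_0}$. Hence
$$\|Q_{U_0\cup U_1}Mv_j\|\le\Big\|\sum_i(1-w_i)v_j(i)\,Q_{U_1}a_i\Big\|.$$
Put $d_i=\mathbb E\|Q_{U_1}a_i\|^2$. Squaring, taking expectations and summing over $j\le k$ gives
$$\mathbb E\operatorname{ex}(U_0\cup U_1)\le\alpha\sum_i\frac{\ell_id_i}{\pi_i}.$$

Write $\rho=\rho_k(\lambda)$. By (2), $\lambda_j(1-p_j)\le\rho p_j$. Together with (4) and (V1), this gives $d_i\le\rho\pi_i$. Also $\ell_i\le\pi_i+\sum_{j\le k}(1-p_j)v_j(i)^2$. Consequently,
$$\sum_i\frac{\ell_id_i}{\pi_i}\le\sum_id_i+\rho\sum_{j\le k}(1-p_j)=\sum_id_i+\rho\sum_{j>k}p_j\le\sum_id_i+T.$$
The equality uses $\sum_jp_j=k$, and the last step uses (2). $\square$

**Theorem 3.** *Let $c_0=2808$. For any matrix $M$, let $U$ be the union of $t$ independent $k$-volume samples. Then*
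$$\mathbb E\operatorname{ex}(U)\le c_0T\quad(t=3),\qquad\mathbb E\operatorname{ex}(U)\le\frac{c_0+1}{t-3}\,T\quad(t\ge4).$$
*As $t\to\infty$, uniformly in $M$ and $k$,*
$$\mathbb E\|M-\Pi_{C,k}(M)\|_F^2\le\Big(1+\frac{2+O(t^{-1/2})}t\Big)\|M-M_k\|_F^2.$$

*Proof.* For $t=3$, apply Theorem 1 to the three determinantal samples supplied by Lemma 2. This gives
$$\mathbb E\|Q_UM\|_F^2\le\mathbb E\|M-MX\|_F^2=\sum_j\lambda_j\,\mathbb E\|v_j-X^\top v_j\|^2\le312\cdot9\,T=c_0T.\tag{9}$$
The excess is at most $\|Q_UM\|_F^2$, which proves the first claim.

Let $\xi$ be the indicator vector of one volume sample. The Hessian of $\log g$ at $\mathbf 1$ equals $\operatorname{Cov}(\xi)-\operatorname{diag}(\pi)$, so $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(\pi)$ by (V2). The average of the vectors $(\xi_i/\pi_i)_i$ over $s$ independent samples therefore satisfies the hypothesis of Lemma 3 with $\alpha=1/s$. Taking $s=t-3$ and using (9) proves the second claim.

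For the third claim, let $U_1$ be the union of $3+\lceil\sqrt t\rceil$ of the samples. By (1) and the second claim, $\mathbb E\|Q_{U_1}M\|_F^2\le(1+O(t^{-1/2}))T$. Apply Lemma 3 with the remaining samples, and then use (1). $\square$

### 4.3 Theoretical Analysis for Divide-and-Combine

Two properties of a run let us replace global samples by local ones. The first holds for any partition.

**Lemma 4.** *Fix a partition $B_1,\dots,B_t$ of the columns. The union of independent $k$-volume samples of the blocks contains a $k$-volume sample of $M$.*

*Proof.* Let $S$ be a $k$-volume sample of $M$, and let $B$ be a block with $|B|\ge k$. Conditioned on $S\setminus B=\emptyset$, the set $S$ is a volume sample of $B$. By conditional negative association (V2), the law of $S\cap B$ given $S\setminus B=F$ decreases stochastically as elements are added to $F$. So each of these conditional laws is dominated by the local sample. If $|B|<k$, the local sample is all of $B$, and the same conclusion is trivial.

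By averaging, the local sample of $B_b$ dominates the law of $S\cap B_b$ given the earlier blocks. Strassen's coupling theorem then lets us construct $S$ inside the local samples, one block at a time. $\square$

The second property says that a random partition reduces variance by a factor of order $t$, however coherent the matrix is.

**Lemma 5.** *For one run with $r=k$, there is a vector $w$ vanishing outside the pool that satisfies the hypothesis of Lemma 3 with $\alpha=2/t$.*

*Proof.* Condition on the partition. Let $\xi$ be the indicator vector of the pool, let $\tilde\pi$ be its conditional mean, and put $w_i=\xi_i/\tilde\pi_i$.

The pool has a fixed size, and its indicators are pairwise negatively correlated. Hence $\operatorname{Cov}(\xi)$ has zero row sums and nonpositive off-diagonal entries. Such a matrix is at most twice its diagonal in the positive semidefinite order. It therefore suffices to show, averaging over the partition, that
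$$\mathbb E\,\frac{1-\tilde\pi_i}{\tilde\pi_i}\le\frac1t\cdot\frac{1-\pi_i}{\pi_i}.\tag{10}$$

Write $g=g_0+z_ig_1$, where $g_0$ and $g_1$ do not involve $z_i$, and set $h=g_0/g_1$. The function $h$ is homogeneous of degree one, and $h(\mathbf 1)=(1-\pi_i)/\pi_i$.

Fix $j\ne i$ and positive values of the other variables. Then $g=a+bz_j+cz_i+dz_iz_j$ with nonnegative coefficients. Negative correlation for the matrix $M\operatorname{diag}(\sqrt z)$ gives $ad\le bc$. Thus $h=(a+bz_j)/(c+dz_j)$ is concave in $z_j$.

For $j\ne i$, let $\zeta_j$ indicate that $j$ shares a block with $i$. These variables are independent and have mean $1/t$. Jensen's inequality, applied to one variable at a time, gives
$$\mathbb Eh(\zeta+\eta\mathbf 1)\le(1/t+\eta)\,h(\mathbf 1)\qquad(\eta>0).$$
If the block of $i$ has at least $k$ elements, then $h(\zeta+\eta\mathbf 1)\to(1-\tilde\pi_i)/\tilde\pi_i$ as $\eta\to0$. Otherwise $\tilde\pi_i=1$, while $h\ge0$. Letting $\eta\to0$ proves (10). $\square$

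**Theorem 4.** *For any matrix $M$ and any $t\ge1$, let $C$ consist of the columns selected in four independent runs with $r=k$. Then $C$ has at most $4tk$ columns, and*
$$\mathbb E\|M-\Pi_{C,k}(M)\|_F^2\le\Big(1+\frac{2(c_0+1)}t\Big)\|M-M_k\|_F^2.$$

*Proof.* By Lemma 4, the first three pools contain three independent $k$-volume samples of $M$. Their union $U_1$ satisfies (9). Apply Lemma 3 with the vector that Lemma 5 provides for the fourth run, and then use (1). $\square$

A single run also attains the optimal order if the blocks oversample by a constant factor. The proof is more direct and does not use Theorem 1.

**Theorem 5.** *For any matrix $M$, any $t\ge1$ and any $r\ge k$, a single run satisfies*
$$\mathbb E\|M-\Pi_{C,k}(M)\|_F^2\le\Big(1+\frac{2(k+1)}{t(r-k+1)}\Big)\|M-M_k\|_F^2.$$
*In particular, the ratio is at most $1+2/t$ for $r=2k$.*

*Proof.* Condition on the partition, and consider a block $B$ with $|B|>r$. Primes will denote the eigenvalues, eigenvectors, tail sum and probabilities in (V1) for $M_B$. Let $F\in\mathbb R^{|B|\times k}$ have as columns the restrictions of $v_1,\dots,v_k$ to $B$. Put
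$$\Phi=FF^+,\qquad\tau_B=\|M_B(I-\Phi)\|_F^2.$$
Since $\Phi$ has rank at most $k$, we have $\tau_B\ge T'$.

Let $P$ be the projector onto the span of the local sample. By (4), $\mathbb EP$ has eigenvalue $p'_j>0$ on the $j$-th left singular vector of $M_B$. For $x=M_Bf$, the vector $P(\mathbb EP)^+x$ is thus an unbiased estimate of $x$. Its variance is
$$\sum_j\lambda'_j\Big(\frac1{p'_j}-1\Big)(v_j'^\top f)^2=\sum_j\rho_r(\lambda'^{-j})\,(v_j'^\top f)^2.$$
By (3) with $q=k-1$, the quantity $(r-k+1)\rho_r(\lambda'^{-j})$ is at most $T'$ for $j\le k$, and at most $T'+\lambda'_k$ for $j>k$. Let $K'=\sum_{j\le k}v'_jv_j'^\top$. The total variance over the columns $f$ of $F$ is then at most
$$\frac{T'\|F\|_F^2+\lambda'_k\|(I-K')F\|_F^2}{r-k+1}\le\frac{2\tau_B\|F\|_F^2}{r-k+1}.$$
The last step uses $F=\Phi F$ together with
$$\lambda'_k\|(I-K')\Phi\|_F^2\le\lambda'_k\operatorname{tr}\big(K'(I-\Phi)\big)\le\tau_B.$$

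Blocks with at most $r$ columns are kept entirely and contribute no variance. Summing the independent estimates over the blocks gives an unbiased estimate of each $Mv_j$ within the span of the pool. Writing $B(i)$ for the block of $i$, we conclude that
$$\mathbb E\operatorname{ex}(U)\le\frac2{r-k+1}\sum_i\ell_i\,\mathbb E\tau_{B(i)}.\tag{11}$$

Let $Y=M-M_k$ have columns $y_i$, and let $K=\sum_{j\le k}v_jv_j^\top$. We have $\tau_B=\min_Z\|Y_B-ZF^\top\|_F^2$. For $\ell_i>0$, choosing $Z$ to fit column $i$ exactly gives
$$\tau_{B(i)}\le\sum_{j\in B(i)\setminus\{i\}}\|y_j-y_iK_{ij}/\ell_i\|^2.$$
Since $YK=0$, the same sum over all $j\in[n]$ equals $T+\|y_i\|^2/\ell_i$. Each $j\ne i$ lies in $B(i)$ with probability $1/t$. Hence the sum in (11) is at most
$$\frac1t\sum_i\big(\ell_iT+\|y_i\|^2\big)=\frac{(k+1)T}t,$$
and (1) completes the proof. $\square$

### 4.4 Discussion

**(1) Optimality.** There are matrices for which every choice of $s$ columns has ratio at least $1+k/s-o(1)$ [Boutsidis *et al.*, 2011; Guruswami and Sinop, 2012]. So Theorem 2 has the optimal leading constant. The dependence on $t$ is optimal up to a constant in Theorems 3 and 4, and in Theorem 5 for $r\ge2k$. We have not optimized the numerical constants.

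**(2) The partition.** An adversarial partition can place every nonzero column in one block, so additional blocks cannot help. Lemma 4 and the bound of Deshpande *et al.* [2006] still give $\mathbb E\|Q_UM\|_F^2\le(k+1)T$ for every partition.

**(3) Comparison with Pi *et al.* [2013].** They take $r=k$ and $t\approx\sqrt{n/k}$. For these parameters, Theorem 5 bounds the ratio of the pool by $1+O(k^{3/2}/\sqrt n)$. Our procedure is randomized, whereas theirs can be deterministic. Our bounds concern the whole pool, before any further reduction.

**(4) What remains open.** We do not know whether two samples already give a constant ratio; for projectors, Theorem 2 gives $O(\log^2k)$. We also do not know whether a single run with $r=k$ achieves $1+O(1/t)$.

## 5 An Exactly Solvable Example

A simple example shows that our results do not follow from marginal probabilities alone. Let $n=k+1$ and $0<\tau<1$, and choose $M$ with
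$$M^\top M=I-\frac{1-\tau}{k+1}\mathbf 1\mathbf 1^\top.$$
Then $T=\tau$. Omitting column $i$ gives the error $1/(A^{-1})_{ii}=(k+1)\tau/(1+k\tau)$. A volume sample omits one uniformly random column, and all leverage scores are equal. As $\tau\to0$, the expected ratios are as follows.

| Selection | Expected ratio |
|---|---|
| One volume sample | $k+1$ |
| One volume sample and $s$ independent leverage-score draws | $1+k\big(\frac k{k+1}\big)^s$ |
| $t$ independent volume samples | $1+k(k+1)^{1-t}$ |

If the second and third volume samples are replaced by $2k$ independent draws, the expected number of times each column is drawn stays the same. The ratio, however, becomes linear in $k$. Such draws need $s=\Omega(k\log k)$ to reach a constant ratio.

## 6 Conclusion

Sets of $k$ columns chosen independently by volume sampling combine to give the optimal order of error. Three of them remove the dependence on $k$, and $t$ of them give the ratio $1+O(1/t)$. The same rate holds for samples taken from random blocks of an arbitrary matrix, given four runs or twofold local oversampling. The underlying theorem applies to every determinantal process with a real symmetric kernel on a finite set, so it also covers least-squares recovery and random spanning trees.
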